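# Sequential Convex Programming with Convergent Iterates for Separable Nonconvex Optimization, and the Optimal Cost of Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*— Tran Dinh, Necoara and Diehl proved that their sequential convex programming (SCP) scheme converges to a single stationary point if it has finitely many limit points. We remove this finiteness hypothesis by adding a deterministic restart rule. We assume only their convexity and Lipschitz conditions and a known cube containing the initial sublevel set. If the coupling constraints leave $d\ge2$ degrees of freedom, one version of the scheme reaches residual $\varepsilon$ after $O(\varepsilon^{-(d-1)/2})$ convex subproblems and function evaluations. This order of evaluations is optimal among all methods, even randomized ones, that converge on every such problem. Hence guaranteed convergence is compatible with the usual $O(\varepsilon^{-2})$ bound exactly when $d\le5$. For compact local sets, Lipschitz costs and a Slater condition, we also give a dual decomposition version.**

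## I. Introduction

Optimal control of a nonlinear network leads to problems with local nonconvex terms and linear coupling constraints. Tran Dinh, Necoara and Diehl [1] treat such problems by an SCP scheme whose subproblems are solved by dual decomposition. Their main result, Theorem 1 of [1], states that all limit points are stationary when the initial sublevel set is bounded. It gives convergence of the whole sequence when these limit points are finite in number.

Some extra condition is to be expected, since gradient trajectories of smooth functions can spiral forever [2]. Later work replaced finiteness by geometric hypotheses. Bolte and Pauwels [3] and Pauwels [4] proved convergence of related schemes for semialgebraic or tame data. Xu, Li and Pong [5] treat inexact methods for weakly convex functions with the Kurdyka–Łojasiewicz (KL) property. Drusvyatskiy, Ioffe and Lewis [6] showed that a semialgebraic problem has finitely many stationary points after a generic linear perturbation. None of these results covers every problem admitted in [1].

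A second line of work bounds the effort needed to reach residual $\varepsilon$. For SCP the bound is $O(\varepsilon^{-2})$ [7], [8]. For smooth problems on a cube of fixed dimension $d$, better bounds were found by Vavasis [9] and by Bubeck and Mikulincer [10], who search hyperplanes to trap a stationary point. Hollender and Zampetakis [11] refined trapping to obtain $O(\varepsilon^{-(d-1)/2})$. These methods work with a prescribed $\varepsilon$, and their guarantees do not say whether the outputs converge as $\varepsilon\to0$. We know of no earlier result on the cost of that requirement.

*Contribution:* We prove three results.

- A restarted SCP scheme converges to one stationary point under the assumptions of [1], given a cube containing the sublevel set. No finiteness, KL property or perturbation of the data is needed. One version costs $O(\varepsilon^{-(d-1)/2})$ in dimension $d\ge2$ (Theorem 1).
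- Under compactness, Lipschitz costs and a Slater condition, the scheme can be run by dual decomposition. An agent with $n_i$ variables then evaluates its dynamics $O(\varepsilon^{-\max\{2,n_i/2\}})$ times (Theorem 2).
- No method that always converges has an evaluation bound of smaller order than $\varepsilon^{-(d-1)/2}$ (Theorem 3).

Our scheme differs from that of [1], and the objective may increase slightly at a restart. Its number of subproblems is exponential in $d$. Theorem 3 shows that an exponent growing with $d$ is unavoidable for general problems.

We borrow hyperplane search from [10], [11] and cell bounds from branch and bound [12]. We also use the classical device of following the leftmost infinite branch of a tree. The lower bound uses hidden valleys, as in [9], and the one-step-per-query argument for randomized methods, as in [13]. The new ingredients are the restart rule and a nested construction that forces fast methods to oscillate.

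*Paper outline:* Section II states the problem. Section III presents the scheme and proves its convergence. Section IV gives the two-level algorithm, and Section V constructs the worst-case instances.

## II. Motivation: separable problems from network control

Consider $M$ subsystems, and let $x_i\in\mathbb R^{n_i}$ collect the states, inputs and interaction variables of subsystem $i$. Its dynamics are equations $F_i(x_i)=0$, and the interactions are linear. Penalizing the dynamics as in [1] gives

$$\min_{x_i\in X_i}\ \sum_{i=1}^M \big[g_i(x_i)+h_i(F_i(x_i))\big]\quad\text{s.t.}\quad\sum_{i=1}^M(A_ix_i-b_i)=0. \tag{SepNCOP}$$

After stacking the blocks, we minimize $\phi=g+h\circ F$ over $\Omega=\{x\in X: Ax=b\}\subseteq\mathbb R^n$. The vector $x$ contains the control inputs. Small residuals alone allow these inputs to keep switching between distant values as the tolerance is tightened. Convergence of the iterates excludes this.

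## III. Sequential convex programming with restarts

Put $d=n-\operatorname{rank}A$ and suppose $d\ge2$. In this section we identify $\{x:Ax=b\}$ isometrically with $\mathbb R^d$. Boxes are closed and parallel to the axes.

*Assumption 1:* The set $X$ is closed and convex, and $g$ is proper, lower semicontinuous and convex. The function $h$ is convex and $L_h$-Lipschitz. The map $F$ is differentiable on $\Omega$ with an $L_{F'}$-Lipschitz Jacobian. The number $L=L_hL_{F'}>0$ is known.

*Assumption 2:* We are given $x^0\in\Omega$ with $\phi(x^0)<\infty$, and a cube $B_0$ of side $D$ whose interior contains $\{x\in\Omega:\phi(x)\le\phi(x^0)\}$.

Such a cube exists exactly when this sublevel set is bounded. The gap $\Delta=\phi(x^0)-\min_\Omega\phi$ is then finite.

### A. Optimality condition

The SCP model at $u\in\Omega$ is

$$q(x;u)=g(x)+h\big(F(u)+F'(u)(x-u)\big)+\tfrac L2\|x-u\|^2. \tag{1}$$

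We set $\phi$ and $q(\cdot;u)$ equal to $+\infty$ outside $\Omega$. The linearization error of $F$ is at most $\frac12L_{F'}\|x-u\|^2$. As in [1, Lemma 1], this gives

$$\phi(x)\le q(x;u)\le\phi(x)+L\|x-u\|^2. \tag{2}$$

For a closed convex set $Q$ meeting $\operatorname{dom}\phi$, let $v_Q(u)$ minimize $q(\cdot;u)$ over $Q$, and put $e_Q(u)=\|v_Q(u)-u\|$. We omit the subscript when $Q=\mathbb R^d$. The *residual* $e(u)$ is the quantity $e_0(u;L)$ of [1].

A point $x$ is *stationary* if $e(x)=0$. Whenever the subdifferential sum rule applies, this is the condition used in [1]:

$$0\in\partial g(x)+F'(x)^T\partial h(F(x))+\mathcal N_\Omega(x).$$

*Lemma 1:* Let Assumption 1 hold, let $B$ be a box, and let $u\in B\cap\operatorname{dom}\phi$.

(a) Every $x\in[u,v_B(u)]$ satisfies $\phi(x)\le\phi(u)-\frac L2e_B(u)\|x-u\|$.

(b) If $\phi>\phi(u)$ on $\partial B$, or if $\operatorname{dist}(u,\partial B)>e_B(u)$, then $e(u)=e_B(u)$.

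(c) If $u^k\to x^*$ and $e(u^k)\to0$, then $x^*$ is stationary.

*Proof:* Strong convexity gives

$$q(v_B(u);u)\le\phi(u)-\tfrac L2e_B(u)^2. \tag{3}$$

Convexity along the segment and (2) now give (a).

In both cases of (b), $v_B(u)$ is interior to $B$. It therefore minimizes the convex function $q(\cdot;u)$ globally.

For (c), (2) gives $\phi(v(u^k))\le\phi(x)+L\|x-u^k\|^2$ for all $x$. By lower semicontinuity, $\phi(x^*)$ is finite and

$$q(x^*;x^*)=\phi(x^*)\le q(x;x^*)+L\|x-x^*\|^2\quad\text{for all }x.$$

All directional derivatives of the convex function $q(\cdot;x^*)$ at $x^*$ are thus nonnegative, so $v(x^*)=x^*$. ∎

### B. Probes and descent routines

Let $Q$ be a box, possibly of lower dimension, with diameter at most $\omega$. To *probe* $Q$, choose $u\in Q\cap\operatorname{dom}\phi$ and minimize $q(\cdot;u)$ over $Q$ to within $L\omega^2$ in value. Call the resulting point $y_Q$, and put $m_Q=q(y_Q;u)$. By (2),

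$$\phi(y_Q)\le m_Q\le\min_Q\phi+2L\omega^2. \tag{4}$$

If $Q$ misses $\operatorname{dom}\phi$, put $m_Q=+\infty$. A probe counts as one convex subproblem.

*Definition 1:* A *descent routine* takes a box $B\subseteq B_0$, a point $y\in B\cap\operatorname{dom}\phi$ and $\varepsilon\in(0,D]$. It *accepts* finitely many points $y=z_0,z_1,\dots,z_p$ of $B$ and returns $z_p$, where

$$\phi(z_{k+1})\le\phi(z_k)-\tfrac{L\varepsilon}8\|z_{k+1}-z_k\|,\qquad e_B(z_p)\le\varepsilon. \tag{5}$$

*Lemma 2:* Under Assumptions 1 and 2, inexact SCP gives a descent routine that solves at most $1+11(\phi(y)-\min\phi)/(L\varepsilon^2)$ subproblems.

*Proof:* At the current point $z$, compute $z^+$ minimizing $q(\cdot;z)$ over $B$ to within $L\varepsilon^2/32$. Strong convexity gives $\|z^+-v_B(z)\|\le\varepsilon/4$. Put $\ell=\|z^+-z\|$.

If $\ell\le3\varepsilon/4$, return $z$, which has $e_B(z)\le\varepsilon$. Otherwise accept $z^+$. Then $e_B(z)\ge2\ell/3$, and (2) and (3) give

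$$\phi(z)-\phi(z^+)\ge\tfrac29L\ell^2-\tfrac1{32}L\varepsilon^2\ge\tfrac16L\ell^2\ge\tfrac18L\varepsilon\ell\ge\tfrac3{32}L\varepsilon^2.$$

This proves (5) and the count. ∎

The next routine improves the exponent when $d\le4$. It adapts the parallel trap of [11] to our nonsmooth setting. Below, $C_d$ denotes constants depending only on $d$.

*Lemma 3:* Under Assumptions 1 and 2, there is a descent routine that uses at most $C_d(D/\varepsilon)^{(d-1)/2}$ probes.

*Proof:* We maintain a box $P_k\subseteq B$, a point $z\in P_k$ and a slope $\alpha_k$. With $W_k=P_k\cap\operatorname{cl}(B\setminus P_k)$, the invariant is

$$z\notin W_k,\qquad\phi(u)+\alpha_k\|u-z\|\ge\phi(z)\quad\text{for all }u\in W_k. \tag{6}$$

Start with $P_0=B$, $z=y$ and $\alpha_0=L\varepsilon/8$. Let $r_k$ be the longest side of $P_k$. If $r_k\le\varepsilon/\sqrt d$, return $z$.

Otherwise take the two sections of $P_k$ that trisect a longest side. Divide them into boxes of diameter at most

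$$\omega_k=c(\varepsilon r_k)^{1/2}(r_k/D)^{1/4},\qquad c=1/(100d^2),$$

and probe these boxes. While some probe point satisfies $\phi(y_Q)+\alpha_k\|y_Q-z\|<\phi(z)$, accept it as the new $z$. Such a point is not in $W_k$, and the triangle inequality preserves (6). The loop ends because the values strictly decrease.

Next remove the outer third of $P_k$ that is farther from $z$, obtaining $P_{k+1}$. Every point $u$ of the new face has $\|u-z\|\ge r_k/6$. By (4) and the end condition of the loop,

$$\phi(u)\ge\phi(z)-\alpha_k\|u-z\|-\alpha_k\omega_k-2L\omega_k^2.$$

So (6) persists with $\alpha_{k+1}=\alpha_k+6(\alpha_k\omega_k+2L\omega_k^2)/r_k$.

We have $r_{k+d}\le\frac23r_k$. Summing over the executed steps gives $\sum(\varepsilon/r_k)^{1/2}\le6d^{5/4}$ and $\sum(r_k/D)^{1/2}\le6d$. By induction,

$$\alpha_k\le L\varepsilon\big(\tfrac18+18cd^{5/4}+72c^2d\big)\le L\varepsilon/2.$$

The final box has diameter at most $\varepsilon$. If $e_B(z)>\varepsilon$, the segment $[z,v_B(z)]$ meets $W_k$ at a point other than $z$, and Lemma 1(a) contradicts (6). Hence (5) holds.

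Step $k$ uses at most $C_d(D/\varepsilon)^{(d-1)/2}(r_k/D)^{(d-1)/4}$ probes. These bounds sum geometrically. ∎

### C. The restarted scheme

The scheme maintains a box $B$. Let $H$ be the section of $B$ that bisects its first longest side. Bisecting all sides of $H$ a total of $l$ times gives $2^{l(d-1)}$ closed *cells of level $l$*. The cells form a tree. Fix an order of the children of each cell, and order each level lexicographically.

Cells of level $l$ are probed with $\omega=\sqrt d\,D2^{-l}$. The resulting error in (4), and the tolerance of iteration $j$, are

$$\delta_l=2dLD^24^{-l},\qquad\varepsilon_j=D4^{-j}.$$

The scheme also keeps a *record* $(\hat x,\hat\phi)$. Each probe in Steps 1 and 2 offers the pair $(y_Q,m_Q)$. Each output $z$ of the descent routine offers $(z,\phi(z))$. An offered pair replaces the record if its value is smaller than $\hat\phi$.

**ALGORITHM 1** (*Restarted SCP*)

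**Initialization:** Set $B=B_0$ and $(\hat x,\hat\phi)=(x^0,\phi(x^0))$.

**Iteration:** For $j=1,2,\dots$:

*Step 1.* Probe all cells of level $j$. Then call such a cell *live* if $m_Q\le\hat\phi+\delta_j$. If none is live, cut $B$ along $H$, keep the half containing $\hat x$, and go to Step 4.

*Step 2.* Let $Q^j$ be the first live cell. For $k=1,\dots,\lfloor j/2\rfloor$, probe all level-$(j+k)$ descendants of the level-$2k$ ancestor of $Q^j$. Among all cells probed in this iteration, select one that minimizes $m_Q+\delta_{\operatorname{level}(Q)}$. Let $y^j$ be its probe point.

*Step 3.* Run the descent routine on $(B,y^j,\varepsilon_j)$. If its output $z$ has $\operatorname{dist}(z,\partial B)>\varepsilon_j$, set $x^j=z$ and skip Step 4.

*Step 4.* Let $x^j$ be the output of the descent routine on $(B,\hat x,\varepsilon_j)$.

**End.**

Either the box is halved infinitely often, or some section contains a point at least as good as every record. In the second case, Step 2 approaches one such point with objective error $o(\varepsilon_j)$. By (5), the descent that follows cannot travel far.

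*Theorem 1:* Let Assumptions 1 and 2 hold, let $d\ge2$, and run Algorithm 1 with any descent routine.

(a) The sequence of all accepted points, and in particular $\{x^j\}$, converges to a stationary point $x^*$ with $\phi(x^*)\le\phi(x^0)$.

(b) For every $j\ge1$, $e(x^j)\le\varepsilon_j$.

(c) Let $0<\varepsilon\le D$. With the routine of Lemma 3, the number of subproblems through the first iteration with $\varepsilon_j\le\varepsilon$ is at most

$$C_d(D/\varepsilon)^{(d-1)/2}.$$

With the routine of Lemma 2, it is at most

$$C_d\big[(D/\varepsilon)^{(d-1)/2}+(D^2+\Delta/L)\varepsilon^{-2}\big].$$

Each subproblem requires at most two evaluations of $(F,F')$.

*Proof:* We first check that, throughout the run,

$$\hat x\in B,\qquad\phi(\hat x)\le\hat\phi\le\phi(x^0),\qquad\phi>\hat\phi\ \text{ on }\partial B. \tag{7}$$

This holds initially and is preserved by record updates. If no cell is live, (4) gives $\phi>\hat\phi$ on $H$. So halving also preserves (7).

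Part (b) follows from (5) and Lemma 1(b). Its second condition applies in Step 3, and its first applies in Step 4.

Steps 1 and 2 of iteration $j$ use at most

$$\sum_{k\ge0}2^{(j-k)(d-1)}\le2(D/\varepsilon_j)^{(d-1)/2}$$

probes. Comparing the selected cell with $Q^j$ gives $\phi(y^j)\le\phi(x^0)+2\delta_j$. Thus iteration $j$ runs at most two descents, each starting from a value at most $\phi(x^0)+2\delta_j$. Summing the bounds of Lemma 2 or Lemma 3 over $j$ proves (c).

For (a), it suffices to prove convergence. Stationarity then follows from (b) and Lemma 1(c). The bound on $\phi(x^*)$ follows from $\phi(x^j)\le\phi(x^0)+2\delta_j$ and lower semicontinuity.

If $B$ is halved infinitely often, the boxes shrink to a point. Every accepted point lies in the current box, so the accepted points converge.

Suppose instead that $B$ and $H$ are eventually fixed. The record values decrease to a finite limit $\phi_\infty$. Every late iteration has a live cell, so $\min_H\phi\le\phi_\infty$. The set

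$$Z=\{x\in H:\phi(x)\le\phi_\infty\}$$

is therefore nonempty and compact. Let $Q_l^*$ be the first cell of level $l$ that meets $Z$. Since the order is lexicographic, $Q_{l+1}^*$ is a child of $Q_l^*$. These cells shrink to a point $x^*\in Z$, which is interior to $B$ by (7).

Fix $k\ge1$. The level-$2k$ cells preceding $Q^*_{2k}$ form a compact set disjoint from $Z$. On this set, $\phi\ge\phi_\infty+c$ for some $c>0$. For large $j$, none of their descendants is live. On the other hand, $Q_j^*$ is live by (4). Hence the level-$2k$ ancestor of $Q^j$ is $Q^*_{2k}$ for all large $j$.

For such $j$, Step 2 probes $Q^*_{j+k}$. If the selected cell $Q$ has level $j+k'$, then

$$\phi_\infty+\delta_{j+k'}\le m_Q+\delta_{j+k'}\le\phi_\infty+2\delta_{j+k}.$$

The left inequality holds because $m_Q$ was offered to the record. The right one follows from the selection rule and (4). Thus $4^{k-k'}\le2$, so $k'\ge k$. We conclude that

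$$y^j\in Q^*_{2k},\qquad\phi(y^j)\le\phi_\infty+2\delta_{j+k}.$$

The output of Step 3 is also offered to the record. So every point $z$ accepted in that step has $\phi(z)\ge\phi_\infty$, and (5) gives

$$\|z-x^*\|\le\frac{16\,\delta_{j+k}}{L\varepsilon_j}+\operatorname{diam}Q^*_{2k}\le33\,dD\,4^{-k}.$$

Since $k$ was arbitrary, the points accepted in Step 3 converge to $x^*$. As $x^*$ is interior to $B$, Step 4 is eventually always skipped. This proves (a). ∎

*Remark 1:* One may first run the plain scheme $x^{k+1}=v(x^k)$, and switch to Algorithm 1 only when the accumulated step length exceeds a chosen budget. If the switch never occurs, the plain iterates have finite length and converge to a stationary point by Lemma 1(c). No probes are then needed.

## IV. Two-level decomposition algorithm

Dual methods generally return points with $Ax\ne b$. We therefore move the coupling constraint into an exact penalty. We work in the original coordinates of $\mathbb R^n$, $n\ge2$, where boxes are separable. In this section $q$ denotes expression (1) on all of $X$. For $u\in X$, $v(u)$ is still its minimizer over $\Omega$.

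*Assumption 3:* The set $X$ is compact, Assumption 1 holds with $X$ in place of $\Omega$, and $g$ is Lipschitz on $X$. For some $r>0$, we have $b+y\in AX$ whenever $y\in\operatorname{range}A$ and $\|y\|\le r$.

The functions $q(\cdot;u)$, $u\in X$, then have a common Lipschitz constant $K$ on $X$. Fix $\Lambda>K\operatorname{diam}(X)/r$. For a box $Q=\prod_iQ_i$ meeting $X$, define

$$\Theta(\lambda)=\min_{x\in X\cap Q}\ \big\{q(x;u)+\lambda^T(Ax-b)\big\}.$$

This splits into $M$ local strongly convex problems, which we assume are solved exactly. Denote the minimizer by $x(\lambda)$, and put

$$\operatorname{gap}(\lambda)=\Lambda\|Ax(\lambda)-b\|-\lambda^T(Ax(\lambda)-b).$$

**ALGORITHM 2** (*Two-level restarted SCP*)

**Initialization:** Choose $x^0\in X$ and a cube $B_0$ containing $X$ in its interior.

**Outer iteration:** Apply Algorithm 1, with the routine of Lemma 2, to $g(x)+\Lambda\|Ax-b\|+h(F(x))$ on $X$. In a probe, agent $i$ chooses its linearization point as a function of $Q_i$ alone and stores the evaluation.

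**Inner iteration:** For each subproblem, maximize $\Theta$ over $\|\lambda\|\le\Lambda$ by the accelerated projected gradient method, starting at $\lambda_0=0$. Return $x(\lambda_l)$ once $\operatorname{gap}(\lambda_l)$ is at most the required accuracy.

**End.**

*Theorem 2:* Under Assumption 3, the iterates of Algorithm 2 converge to a stationary point of (SepNCOP), and

$$\operatorname{dist}(x^j,\Omega)\le e(x^j)\le\varepsilon_j.$$

An inner loop with accuracy $\eta$ stops after at most $\lceil4\Lambda^2\|A\|^2/(L\eta)\rceil$ steps. Reaching $\varepsilon_j\le\varepsilon$ takes $O(\varepsilon^{-\max\{2,(n-1)/2\}})$ subproblems. During this time, agent $i$ evaluates $(F_i,F_i')$ only $O(\varepsilon^{-\max\{2,n_i/2\}})$ times.

*Proof:* Let $w$ minimize $q(\cdot;u)+\Lambda\|A\cdot-b\|$ over $X$, and suppose $y=Aw-b\ne0$. Choose $x\in X$ with $Ax=b-ry/\|y\|$. The point

$$w+\frac{\|y\|}{\|y\|+r}(x-w)$$

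lies in $\Omega$. Moving there raises $q$ by at most $K\operatorname{diam}(X)\|y\|/r<\Lambda\|y\|$, a contradiction. Thus $w=v(u)$, and the penalized problem has the same residual as the original one.

By weak duality, $\operatorname{gap}(\lambda)$ bounds the objective error of $x(\lambda)$ in the penalized subproblem. The gradient $\nabla\Theta(\lambda)=Ax(\lambda)-b$ is Lipschitz with constant $L_A=\|A\|^2/L$. Let $\Theta^*$ be the maximum of $\Theta$ on the ball. By [14, Theorem 4.4],

$$\Theta^*-\Theta(\lambda_l)\le2L_A\Lambda^2/(l+1)^2.$$

Move from $\lambda_l$ a fraction $t\in[0,1]$ of the way to a maximizer of $\nabla\Theta(\lambda_l)^T\lambda$ on the ball. This gives

$$\Theta^*-\Theta(\lambda_l)\ge t\operatorname{gap}(\lambda_l)-2L_A\Lambda^2t^2.$$

Taking $t=1/(l+1)$ yields $\operatorname{gap}(\lambda_l)\le4L_A\Lambda^2/(l+1)$, which proves the inner bound. Theorem 1, with $d=n$, now gives convergence, the residual bound and the number of subproblems.

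The level-$(j+k)$ cells probed in iteration $j$ have at most $2^{(j-k)n_i}$ distinct projections onto block $i$. So the probes of that iteration cost agent $i$ at most $2(D/\varepsilon_j)^{n_i/2}$ evaluations. The descents add $O(\varepsilon_j^{-2})$. Summing over $j$ finishes the proof. ∎

## V. Worst-case instances

A *method* knows all data except $F$. In each round it evaluates $(F,F')$ at one point and reports an iterate. Both points may be arbitrary measurable functions of the answers received so far and of a random seed. Let $\tau(\varepsilon)\le\infty$ be the first round whose iterate has residual at most $\varepsilon$.

*Theorem 3:* Let $d\ge2$, and let $T:(0,1]\to[1,\infty)$ satisfy $T(\varepsilon)=o(\varepsilon^{-(d-1)/2})$ as $\varepsilon\to0$. For every method there is an instance satisfying Assumptions 1 and 2, with $L=1$, $B_0=[-7,7]^d$ and $\Delta\le5$, on which the following holds almost surely: the iterates do not converge, or

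$$\limsup_{\varepsilon\to0}\tau(\varepsilon)/T(\varepsilon)=\infty.$$

*Proof:* Take one agent, $\Omega=\mathbb R^d$, $x^0=0$, $g=0$ and $h(y)=y$, with $F$ scalar. Then $e=\|\nabla F\|$.

We construct a random $F$ by deforming a radial function. Each stage moves the minimizer to the opposite end of a thin tube. A long random detour comes first and hides the position of the tube.

*1) Notation.* Write $x=(t,u)\in\mathbb R\times\mathbb R^{d-1}$, and let $\mathbb B$ denote closed balls. Put $\sigma_j=(-1)^j$ and $l_j=2+2^{-j}$. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[1,\infty)$.

We will choose deterministic positive numbers with $R_0=5$, $R_{j+1}\le R_j/2$, $\gamma_0\le1$ and $\gamma_{j+1}\le\gamma_j/2$. They define a profile $\theta$ by $\theta(0)=0$, $\theta'=\gamma_0$ on $[R_0,\infty)$, and

$$\theta'(R)=\gamma_j-(\gamma_j-\gamma_{j+1})\,\chi\big(R/(2R_{j+1})\big)\quad\text{on }[R_{j+1},R_j].$$

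Thus $\theta$ is smooth on $(0,\infty)$, and $\theta'\ge\gamma_j$ on $[2R_{j+1},\infty)$.

Stage $j$ begins with a random smooth diffeomorphism $\Psi_j$ of $\mathbb R^d$, a point $s_j=(\sigma_j,u_j)$ and a deterministic radius $a_j$, such that

$$\Psi_j(s_j)=0,\qquad Z_j:=[-l_j,l_j]\times\mathbb B(u_j,a_j)\ \subset\ V_j:=\{\|\Psi_j\|<R_j\}. \tag{8}$$

A deterministic constant $K_j\ge1$ bounds the first two derivatives of $\Psi_j$ and the first derivative of its inverse. We start with $u_0=0$, $a_0=1$ and $\Psi_0(x)=x-s_0$.

*2) The tube.* Put $R_{j+1}=\min\{R_j/2,\,1/(4K_j)\}$. Fix $\nu>0$ with $6\nu<\min\{a_j,\frac12,R_{j+1}/K_j\}$. The set

$$\Gamma=[\sigma_j-2\nu,\sigma_j+2\nu]\times\mathbb B(u_j,5\nu)$$

lies in $Z_j\cap\mathbb B(s_j,\frac12)$, and $\|\Psi_j\|<R_{j+1}$ on $\Gamma$.

Fix a smooth increasing diffeomorphism $p$ of $\mathbb R$ that is the identity outside $[-l_j,l_j]$ and maps $[-l_{j+1},l_{j+1}]$ into $[\sigma_j-\nu,\sigma_j+\nu]$. Draw $u_{j+1}$ uniformly from $\{u:3\nu\le\|u-u_j\|\le4\nu\}$. For a radius $r\le\nu/2$ to be chosen, set

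$$E(t,u)=\Big(t+\chi\big(\|u-u_{j+1}\|/r\big)\,(p(t)-t),\ u\Big).$$

The first component has positive derivative in $t$, so $E$ is a diffeomorphism. It is the identity outside the tube

$$U_j=[-l_j,l_j]\times\mathbb B(u_{j+1},r)\subset Z_j.$$

With $a_{j+1}=r/2$, it maps $\Gamma\cup Z_{j+1}$ into $\Gamma$.

The first and second derivatives of $E$ are $O(r^{-1})$ and $O(r^{-2})$. On $[R_{j+1},R_j]$, both $\theta'$ and $\theta''$ are $O(\gamma_j)$, whatever $\gamma_{j+1}$ is. The implied constants are deterministic and independent of $r$. We can therefore take $\gamma_j=c_jr^2$, with $c_j>0$ independent of $r$, so that $f_j=\theta(\|\Psi_j\circ E\|)$ satisfies

$$\|\nabla f_j\|,\ \|\nabla^2f_j\|\le2^{-j}\quad\text{wherever }R_{j+1}\le\|\Psi_j\circ E\|\le R_j. \tag{9}$$

Put $\eta_j=\gamma_j/(2K_j)$ and $N=2\lceil(j+1)T(\eta_j)\rceil$. Since $\eta_j$ is proportional to $r^2$, the hypothesis on $T$ lets us fix $r$ so small that

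$$N(r/\nu)^{d-1}\le2^{-j}. \tag{10}$$

We also take $r$ small enough that $\gamma_0\le1$ and, for $j\ge1$, $\gamma_j\le\gamma_{j-1}/2$ and $\eta_j<\eta_{j-1}$.

*3) The detour.* Draw $z_1,\dots,z_N$ independently and uniformly from $\mathbb B(s_j,\nu)$. Put $z_0=s_j$, $z_{N+1}=(\sigma_j,u_{j+1})$ and $z_{N+2}=s_{j+1}$. A deterministic width $\kappa\in(0,r^2]$ will be fixed in part 5.

For $1\le i\le N+2$, let $G_i$ be the flow map, from time $\xi=0$ to $\xi=1$, of

$$\frac{dx}{d\xi}=\chi\big(\|x-z_i-\xi(z_{i-1}-z_i)\|/\kappa\big)\,(z_{i-1}-z_i).$$

It sends $z_i$ to $z_{i-1}$. It is the identity outside the closed $\kappa$-neighborhood $S_i$ of $[z_{i-1},z_i]$. Define

$$\Psi_{j+1}=\Psi_j\circ E\circ G_1\circ\cdots\circ G_{N+2}.$$

We have $S_i\subset\Gamma$ for $i\le N+1$, and $S_{N+2}\subset Z_{j+1}$. Both $\Gamma$ and $Z_{j+1}$ lie in $\{\|\Psi_j\circ E\|<R_{j+1}\}$. Each $G_i$ preserves this set, which therefore equals $V_{j+1}$. Also $E(s_j)=s_j$. Hence (8) holds at stage $j+1$.

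Moreover $V_{j+1}\subset V_j$, and $\Psi_{j+1}=\Psi_j$ outside $Z_j$. The derivatives of $E$, the $G_i$ and their inverses are bounded uniformly over the random choices. So a deterministic $K_{j+1}$ exists.

*4) The function.* The cylinders $Z_j$ decrease to a segment $S$ parallel to the $t$-axis. Define $F=\theta(\|\Psi_j\|)$ outside $Z_j$, for every $j$, and $F=0$ on $S$. These definitions are consistent, and $F$ is smooth off $S$.

A point off $S$ lies outside $V_0$ or in some $V_j\setminus V_{j+1}$. In the first case $\|\nabla^2F\|\le\gamma_0/5$ there. In the second case $F=f_j$ nearby, and (9) applies. Thus $\|\nabla^2F\|\le1$ off $S$, and both $F$ and $\nabla F$ tend to zero at $S$.

A segment that is not parallel to the $t$-axis meets $S$ at most once. Integrating along such segments and using their density shows that $F$ is differentiable with a $1$-Lipschitz gradient. Finally, $0\le F(0)<\theta(5)\le5$, while $F\ge\theta(5)$ outside $V_0\subset(-7,7)^d$. The instance therefore has the stated parameters.

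Suppose $x\notin U_j\cup\mathbb B(s_j,\frac12)$. Near $x$ we have $F=\theta(\|\Psi_j\|)$, and $\|\Psi_j(x)\|\ge1/(2K_j)\ge2R_{j+1}$. Hence $\|\nabla F(x)\|\ge\gamma_j/K_j=2\eta_j$. We have shown that

$$\|\nabla F(x)\|\le\eta_j\ \text{ and }\ x\notin U_j\quad\Longrightarrow\quad|t-\sigma_j|\le\tfrac12. \tag{11}$$

*5) The tube stays hidden.* Treat reported iterates as additional queries whose answers are ignored. Condition on the seed and on all stages before $j$. Consider an auxiliary run in which query $w_k$, for $k\le N$, is answered using the function

$$\theta(\|\Psi_j\circ G_1\circ\cdots\circ G_k\|).$$

In this run, $w_k$ depends only on $z_1,\dots,z_{k-1}$. Call the run *good* if $w_k\notin U_j$ and $w_k\notin S_i$ whenever $1\le k<i\le N+1$.

The maps $G_1,\dots,G_N$ are the identity outside $\mathbb B(s_j,2\nu)$, and this ball misses $U_j$. The maps $E$ and $G_{N+2}$, and all maps added at later stages, are the identity outside $U_j$. By induction on $k$, a good auxiliary run therefore agrees with the true run for $N$ queries.

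The auxiliary queries are independent of $u_{j+1}$. So $\Pr(w_k\in U_j)\le(r/\nu)^{d-1}$, and by (10) these events have total probability at most $2^{-j}$.

Now let $k<i\le N+1$. The point $z_{i-1}$ is uniform on $\mathbb B(s_j,\nu)$ and independent of $(w_k,z_i)$. There are two ways in which $w_k$ can lie in $S_i$.

- If $\|w_k-z_i\|\ge\sqrt\kappa$, then $z_{i-1}$ must lie in the cone with vertex $z_i$, axis $w_k-z_i$ and half-angle $\arcsin\sqrt\kappa$. Since $\|z_{i-1}-z_i\|\le5\nu$, this has probability $O(\kappa^{(d-1)/2})$.
- The event $\|w_k-z_i\|<\sqrt\kappa$ has probability at most $(\sqrt\kappa/\nu)^d$ when $i\le N$. When $i=N+1$, it implies $w_k\in U_j$, which we have already counted.

These bounds are uniform. We fix $\kappa$ so small that their sum over all pairs $(k,i)$ is at most $2^{-j}$. The first $N$ true queries then avoid $U_j$ with probability at least $1-2^{1-j}$.

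*6) Oscillation.* By the Borel–Cantelli lemma, almost surely the first $\lceil(j+1)T(\eta_j)\rceil$ iterates avoid $U_j$ for all large $j$.

Suppose in addition that $\limsup\tau(\varepsilon)/T(\varepsilon)<\infty$. Then $\tau(\eta_j)\le(j+1)T(\eta_j)$ for large $j$. By (11), the first coordinate of iterate $\tau(\eta_j)$ is within $\frac12$ of $(-1)^j$. The indices $\tau(\eta_j)$ are nondecreasing and consecutive ones must differ, so they tend to infinity. Hence the iterates do not converge.

The stated alternative thus holds almost surely over $F$ and the seed. Fubini's theorem gives a fixed $F$ for which it holds for almost every seed. ∎

Algorithm 1 is a method in the above sense if it reports its latest $x^j$ in each round. Theorems 1 and 3 therefore give the exact threshold.

*Corollary 1:* Let $d\ge2$ and $p>0$. There is a method with convergent iterates and $\tau(\varepsilon)=O(\varepsilon^{-p})$ on every $d$-dimensional instance satisfying Assumptions 1 and 2 if and only if $p\ge(d-1)/2$. This remains true for randomized methods with almost sure guarantees, and when the implied constant may depend on the instance.

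## VI. Conclusion

Given a cube containing the initial sublevel set, a restart rule removes the finiteness hypothesis from the convergence theorem of [1]. In dimension $d\ge2$, the optimal evaluation cost of this guarantee has order $\varepsilon^{-(d-1)/2}$. For $d\ge6$, every method with an $O(\varepsilon^{-2})$ bound on the whole class needs a further hypothesis, such as the KL property, to ensure convergence. Under Assumption 3, separability makes the exponent of each agent's evaluation count independent of the network size. Whether the same is possible for the number of convex subproblems remains open.
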